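# Mobile Edge Computing Network Control: Delay Within a Squared Logarithm of the Clairvoyant Optimum, Up to an Additive Term

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lyapunov control of multi-hop mobile edge computing (MEC) networks guarantees delay $O(1/\delta)$ at excess cost $\delta$, which can be far more than a given network requires. We prove a guarantee relative to the optimum of the network at hand. We assume divisible traffic, bounded arrivals and channel gains that are i.i.d. over time, and a known lower bound on the capacity slack. Our algorithm exceeds the minimum cost by at most $\delta$, and its average delay is $O(\log^2N)\,(d^\star(\delta)+nb/\lambda)$, with an absolute constant. Here $d^\star(\delta)$ is the least delay at that cost of any policy, even one that knows the entire future. The network has $n$ queues, per-slot capacity bound $b$ and total arrival rate $\lambda$. The parameter $N$ bounds the network size, the signal-to-noise ratio, and the normalized inverses of the slack and of $\delta$. The algorithm knows no distributions, drops no packets, and solves second-order cone programs whose number and size are polynomial in $N$. One logarithm and an additive term are unavoidable.

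## I. Introduction

Interactive services are delivered by passing a user's data through a chain of functions, hosted on the user equipment (UE) or on edge servers. The operator must choose where each function runs, how data are routed, and how much processing and transmission resource to activate. Waiting for a good channel or a full batch saves cost but adds delay.

Cai, Llorca, Tulino and Molisch [1] make these choices jointly with the MECNC algorithm, building on [2], [3]. Their main result [1, Theorem 2] bounds the average cost $\overline{h_1}$ and delay $\overline{h_2}$ by

$$\overline{h_1}\le h^\star(\boldsymbol\lambda)+\frac{B_0}{V},\qquad \overline{h_2}\le \frac{B_0}{\epsilon}+\frac{[h^\star(\boldsymbol\lambda+\epsilon\mathbf 1)-h^\star(\boldsymbol\lambda)]V}{\epsilon}.\tag{1}$$

Here $h^\star$ is the minimum cost, $\epsilon$ is the capacity slack, $B_0$ depends on the network, and $V$ is a tuning parameter.

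Better rates in the excess cost $\delta$ are known under further structure. Berry and Gallager [4] proved an $\Omega(\delta^{-1/2})$ delay bound for a fading link. Neely [5] attained it up to a logarithm on multi-user downlinks, and obtained logarithmic delay for piecewise linear costs. For general networks, Huang and Neely [6] obtained $O(\log^2(1/\delta))$ or $O(\delta^{-1/2}\log^2(1/\delta))$. They assume a unique Lagrange multiplier with a locally polyhedral or smooth dual, and they drop a small fraction of packets. See [7], [8] for variants, and [9] for exact orders in a single queue.

In these results the network is fixed and the constants depend on it. Khanna [10] gives a network-independent competitive ratio for speed scaling with Poisson arrivals and exponential work. That ratio concerns the sum of delay and energy, so it does not control the delay at a prescribed cost. We know of no earlier efficient algorithm whose delay at a prescribed cost is within a factor polylogarithmic in the network size of the optimum, even up to an additive term.

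Under the assumptions of Section II, our contributions are as follows:

- We show that every policy, causal or not, yields a solution of a second-order cone program. Its value is at most $O(\sqrt{\log N})$ times the sum of the policy's backlog and $nb$ (Theorem 1).
- We turn the optimal solution into a causal algorithm with excess cost at most $\delta$ and delay $O(\log^2N)(d^\star(\delta)+nb/\lambda)$ (Theorem 2). No condition on multipliers, curvature or topology is needed.
- We show that a factor $\Omega(\log N)$ and an additive term are necessary against this benchmark (Proposition 2).

The algorithm does not dominate earlier ones in every respect. It needs a lower bound on the slack and network-wide state information, which can be relayed between neighbors (Corollary 1). Its polynomial complexity has a very large degree. Where an earlier bound is already order-optimal, ours may be larger by $\log^2N$.

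Several ingredients are borrowed. Affine decision rules are standard in optimization under uncertainty [11], [12]. Our lower bound adapts the level-one inequality of Fourier analysis [13]. The correction of rounding errors follows the self-balancing walk of [14], and the learning step is approachability by online gradient ascent [15], [16].

## II. System Model

### A. Network and Service Model

We use the slotted model of [1]. Each CPU and each wired link runs at one of finitely many levels. A level has a capacity and a per-slot setup cost, and load incurs a linear cost.

A wireless link with gain $g$ and power $p$ carries $R(p)\propto\log(1+gp/\sigma^2)$. Links do not interfere, power has a linear cost, and each node has a power budget $p_{\max}$. A UE transmits to one server per slot, while a server may transmit to all its UEs.

A service is a chain of functions, each with a workload and a scaling factor. A *commodity* is a triple of user, service and stage. Traffic is divisible. We measure it by the amount of service input from which it originates, so that processing conserves traffic.

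We call each CPU, wired link, UE transmitter and server-to-UE downlink a *unit*. Let $c_e$ be the most traffic that unit $e$ can move in a slot.

The *state* of a node consists of its arrivals and the gains of its outgoing links. States are bounded and i.i.d. over time. The nodes are partitioned into $J$ known *groups* whose states $\omega_j(t)$ are mutually independent. The choice $J=1$ is always allowed, so this is no restriction.

Let $b$ be a number such that:

- for every group, its largest total arrival plus the sum of $c_e$ over its units is at most $b$;
- for every queue, its largest arrival plus the sum of $c_e$ over the units that can feed or drain it is at most $b$.

### B. Queueing System

There are $n$ queues, one for each node and each undelivered commodity that it can hold. They start empty. As in [1], a node may plan, and pay for, more flow than it has traffic to send. With planned flows, and arrivals counted in $\mathrm{in}_i$,

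$$Q_i(t+1)\le[Q_i(t)-\mathrm{out}_i(t)]^++\mathrm{in}_i(t).$$

We call $\mathrm{in}_i-\mathrm{out}_i$ the *net flow*. By induction,

$$Q_i(t)\le b+W_i(t),\qquad W_i(t)=\max_{0\le s\le t}\sum_{r=s}^{t-1}\big(\mathrm{in}_i(r)-\mathrm{out}_i(r)\big).\tag{2}$$

We assume that some stationary randomized policy has mean net flow at most $-\epsilon<0$ at every queue. This is the form in which the proof of (1) uses the interior of the capacity region.

### C. Problem Formulation

Let $\overline{h_1}$ be the upper limit of the time-averaged expected cost. Let $\overline{h_2}$ be that of $\sum_iQ_i(t)/\lambda$, where $\lambda$ is the total arrival rate. This is the delay metric of [1]. The minimum cost $h^\star$ is the least cost of a stationary randomized policy with nonpositive mean net flows [1, Theorem 1].

A *clairvoyant* policy may depend on the whole state sequence, including its future. For $\delta>0$, our benchmark is

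$$d^\star(\delta)=\inf\{\overline{h_2}:\ \text{clairvoyant policies with }\overline{h_1}\le h^\star+\delta\}.$$

Let $h_{\max}$ be the largest cost of a slot. Let $N$ be a known integer that is at least each of the following:

- the numbers of queues, nodes, units, and levels per unit;
- $1+gp_{\max}/\sigma^2$, for every link and state;
- $b/\epsilon$ and $h_{\max}/\delta$.

We also take $N$ larger than an absolute constant, and use this without comment. Except in Theorem 2, Corollary 1 and Section V and their statements' examples, we choose scales so that $b=h_{\max}=1$. Then $\epsilon,\delta\ge1/N$. Put

$$q^\star=\lambda d^\star(\delta),\qquad L=600\ln N,\qquad K=N^{110},\qquad T=N^{28}.$$

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $G_u$ for row $u$ of a matrix $G$.

### D. Operating Modes

A *mode* of a unit specifies one commodity (or none) together with a level, or a power, or, for a UE transmitter, a power and a server. Powers are multiples of $N^{-16}p_{\max}$ below $p_{\max}$. A mode moves its commodity at full capacity. A wireless mode is assigned the *nominal* rate of the next higher multiple. Mode $u$ thus has a cost $h_u\ge0$ and a net flow vector $f_u(\omega)\in\mathbb R^n$. This vector has at most two nonzero entries, each at most $c_e$ in absolute value.

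Group $j$ selects a probability vector over the modes of each of its units. The mean downlink powers of each server must sum to at most $p_{\max}$. We record the unused fraction of this budget as one more coordinate, with zero flow and cost. The choices form a polytope

$$\mathcal X_j=\{x\ge0:\ A_jx=\mathbf 1\}.$$

There are at most $N^{20}$ coordinates in total, each in $[0,1]$. Let $F_j(\omega)$ have columns $f_u(\omega)$, let $h_j$ list the costs, and let $a_j(\omega)$ be the arrival vector. The entries of $a_j+F_jx$ have absolute sum at most 2. We use three facts.

1. **Every feasible action is represented by some $x$ with the same flows and no greater cost.** Round the powers down and distribute the capacity over the commodities.

2. **Every $x$ can be executed at mean cost $h_j^\top x$.** Units other than downlinks, called *sampled* units, draw their modes independently. A downlink uses its mean power and the $x$-weighted mean of its modes' true flows, which is feasible because $R$ is concave. Concavity also gives $R(p+\eta p_{\max})-R(p)\le R(\eta p_{\max})\le N\eta c_e$. Taking $\eta=N^{-16}$, true and nominal net flows differ by at most $N^{-15}$ per queue and slot.

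3. **Some $x_j^\circ\in\mathcal X_j$ has all coordinates at least $N^{-22}$.** In each unit, spread mass $1/(2N)$ uniformly and put the rest on a mode that uses no power.

A *rule* maps each state $\omega_j$ to some $x_j\in\mathcal X_j$. With $m_j=a_j+F_jx_j$, its *cost*, *drift* and *covariance* are

$$\sum_j\mathbb E\,h_j^\top x_j,\qquad m=\sum_j\mathbb E\,m_j,\qquad\Gamma=\sum_j\operatorname{Cov}(m_j).$$

By Fact 1 and conditioning on $\omega_j$, a stationary policy yields a rule with the same drift and no greater cost.

## III. Cone Relaxation of the Delay-Cost Tradeoff

Suppose that $2K$ past states of each group are available. A hat denotes a quantity computed under the empirical distribution of the first $K$. A superscript $k$ refers to the $k$-th of these samples.

### A. Learning a Rule From Samples

Let $\mathcal C_j$ be the convex set of pairs $(x,G)$, where $G$ has $n$ columns, such that

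$$x\in\mathcal X_j,\qquad A_jG=0,\qquad |G_u|\le x_u\ \text{ for all }u.$$

A rule that assigns such a pair to each state has *response* $Y=\sum_j\mathbb E\,F_jG_j$.

Pairs given on the first $K$ samples are extended to all states as follows. Define the moment vector

$$\Phi_j(\omega,x,G)=(h_j^\top x,\ m_j,\ F_jG,\ m_jm_j^\top),\qquad m_j=a_j+F_jx,$$

and let $\hat\Phi_j$ be its sample mean for the given pairs. Let $\mathcal B$ be the set of vectors $\pi$ in the unit ball whose last block is positive semidefinite. For $\pi\in\mathcal B$, minimizing $\langle\pi,\Phi_j\rangle$ over $\mathcal C_j$ is a second-order cone program. We call its least-norm solution the *best response* to $\pi$.

Set $\pi_1=0$. Let $\Phi^{(k)}$ be the moment vector of the best response to $\pi_k$ at sample $K+k$, and put

$$\pi_{k+1}=\operatorname{Proj}_{\mathcal B}\big(\pi_k+K^{-1/2}(\Phi^{(k)}-\hat\Phi_j)\big).$$

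The *extended rule* plays the best response to $\pi_k$, with $k$ uniform on $\{1,\dots,K\}$. We count this random index as part of the state.

**Proposition 1.** For any pairs determined by the first $K$ samples, the following holds with probability at least $1-e^{-2N}$. The cost, drift and response of the extended rule are within $N^{-50}$ in norm of their sample values, and $\Gamma\preceq\hat\Gamma+N^{-50}I$.

*Proof:* See Appendix A.

### B. The Cone Program

Let $\hat h$ be the least sample cost of a rule with $\hat m\le-N^{-14}\mathbf 1$. This is a linear program. For a rule $x$ on the samples, let $\Xi(x)$ be the $n\times JK$ matrix with columns $K^{-1/2}(m_j^k-\hat{\mathbb E}m_j)$. It is affine in $x$, and $\Xi\Xi^\top=\hat\Gamma$.

The variables are $x_j^k\in\mathcal X_j$, a vector $q\ge0$, and matrices $G_{j,\tau}^k$ ($0\le\tau<T$) and $P_\tau$ ($0\le\tau\le T$) with $JK$ columns. We minimize $\sum_iq_i$ subject to

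$$\sum_j\hat{\mathbb E}\,h_j^\top x_j\le\hat h+\delta-\tfrac14N^{-12},\qquad\hat m\le-N^{-14}\mathbf 1,\tag{3a}$$

$$\|P_0-\Xi(x)\|_F\le N^{-10},\qquad P_{\tau+1}=P_\tau+\sum_j\hat{\mathbb E}\,F_jG_{j,\tau},\tag{3b}$$

$$A_jG^k_{j,\tau}=0,\qquad\sum_\tau|(G^k_{j,\tau})_u|^2\le36L\,(x^k_{j,u})^2,\tag{3c}$$

$$\sum_\tau|(P_\tau)_i|^2\le q_i^2.\tag{3d}$$

The matrices $G_{j,\tau}$ and $P_\tau$ describe how actions and queues respond to a disturbance after $\tau$ slots. Constraint (3c) says that a rarely used mode can respond only a little.

**Theorem 1.** Under the assumptions of Section II, with probability at least $1-e^{-N}$,

$$h^\star-N^{-50}\le\hat h\le h^\star+3N^{-13},$$

and program (3) is feasible with value at most $16\sqrt L\,(q^\star+n)$.

*Proof:* See Appendix B.

## IV. MEC Network Control

### A. Affine Feedback

Given an optimal solution of (3), let $T'$ minimize $\|P_\tau\|_F$ over $1\le\tau\le T$. Define

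$$S=I+36L\sum_{\tau<T'}P_\tau P_\tau^\top,\qquad G_j^k=\sum_{\tau<T'}G_{j,\tau}^kP_\tau^\top S^{-1/2}.\tag{4}$$

The block matrix $\mathbf P=[P_0\cdots P_{T'-1}]$ satisfies $\|\mathbf P^\top S^{-1/2}\|\le1/(6\sqrt L)$. Hence (3c) gives $(x_j^k,G_j^k)\in\mathcal C_j$.

Feedback and the sampling of modes create noise of their own, which must also be corrected. For $(x,G)\in\mathcal C_j$, let $x_e$ be $x$ with the coordinates outside unit $e$ set to zero. Put

$$\Pi_j=GG^\top+\sum_{e\text{ sampled}}\big(\operatorname{diag}(x_e)-x_ex_e^\top\big),\qquad D_j=G-\Pi_jF_j^\top S^{-1/2}.\tag{5}$$

Then $A_jD_j=0$.

### B. Control Algorithm

Let $\beta=N^{-20}$ and $M=C_1L$, where $C_1$ is a large absolute constant. Time is divided into frames of $2K$ slots. The network takes an arbitrary fixed action in the first frame, and in any frame whose programs are infeasible.

*1) Planning Decision:* At the start of each frame:

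- Using the states of the previous frame, compute $\hat h$ and solve (3). Record the sample drift $\hat m$ of the solution.
- Form (4), and extend the pairs as in Section III-A.
- Reset a virtual queue $Z\in\mathbb R^n$ to zero.

*2) Computing and Transmission Decision:* In each slot $t$, for each group $j$:

- Observe $\omega_j(t)$, and obtain $(x_j,G_j)$ from the extended rule.
- Compute $D_j$ by (5), and $y(t)=S^{-1/2}Z(t)/M$.
- If $|(D_jy(t))_u|\le x_{j,u}$ for all $u$, execute $x_j+D_jy(t)\in\mathcal X_j$. Otherwise execute $x_j$, in which case we say that the group is *clipped*.

*3) Virtual Queue Update:* Let $\Delta(t)=\sum_j\Delta_j(t)$ be the nominal net flow of the slot, including the arrivals and using the modes actually drawn. Set

$$Z(t+1)=(1-\beta)\big(Z(t)+\Delta(t)-\hat m\big).\tag{6}$$

### C. Performance Analysis

**Theorem 2.** There is an absolute constant $C$ with the following property. For every network satisfying the assumptions of Section II and every $\delta>0$, the algorithm achieves

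$$\overline{h_1}\le h^\star+\delta,\qquad\overline{h_2}\le C(\log N)^2\Big(d^\star(\delta)+\frac{nb}{\lambda}\Big).$$

It is causal, drops no traffic, and does not know the state distribution. In each slot it solves second-order cone programs, assumed to be solved exactly, whose number and size are polynomial in $N$.

*Proof:* See Appendix C.

MECNC is one of the policies in the definition of $d^\star$. Hence $d^\star(B_0/V)$ is at most the delay bound in (1). The same comparison holds for every other policy that drops no traffic. Beyond $d^\star(\delta)$ itself, the slack and the cost gap enter only through $\log N$. The theorem therefore applies uniformly to heavy traffic, small $\delta$ and growing networks.

**Corollary 1.** Suppose that each group is one node. Suppose also that, in each slot, nodes exchange control messages of unrestricted size with their neighbors in a graph of diameter at most $\rho\ge1$. Then an algorithm using only these exchanges satisfies Theorem 2 with $b$ and $N$ replaced by $\rho b$ and $\rho N$.

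*Proof:* See Appendix D.

## V. Limits of Causal Control

Neither kind of loss in Theorem 2 can be removed entirely. Part (a) below uses the lower-bound argument of [5]. A similar benefit of future information was found for admission control in [17].

**Proposition 2.**

(a) There is a one-queue network with $N=O(1/\delta)$ and $d^\star(\delta)=O(1)$ as $\delta\to0$, in which every causal policy of cost at most $h^\star+\delta$ has delay $\Omega(\log(1/\delta))$.

(b) For each $k$ there is a network with $n=\Theta(k)$, $N$ polynomial in $k$, and $d^\star(h_{\max})=O(1)$, in which every causal policy has delay $\Omega(k)$.

*Proof:* (a) One UE processes a one-function service locally. Its levels have capacities $1,2,3$ and costs $0,1,2$. The arrival $a(t)$ is 0 or 3 with equal probability. Serving $\mu$ costs at least $\mu-1+(1-\mu)^+$, and $h^\star=1/2$.

Let $r(t)=\max_{k\ge0}\sum_{s=t}^{t+k-1}(1-a(s))$, which has finite mean. A clairvoyant policy can plan

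$$\mu(t+1)=r(t)+a(t)-r(t+1)=\max\{a(t)-r(t+1),1\}\in\{1,2,3\}.$$

Its cost is $1/2$, and $Q(t+1)\le r(t)+a(t)$.

Now take a causal policy with average backlog $q<\infty$. Its actual service averages $3/2$, so $(1-\mu)^+$ averages at most $\delta$. At least half of the time, $Q(t)\le2q$. Independently of $Q(t)$, the next $k=\lceil2q\rceil+1$ arrivals vanish with probability $2^{-k}$. The total shortfall $\sum(1-\mu)^+$ over those slots is then at least 1. Thus $k\delta\ge2^{-k-1}$, which proves (a).

(b) A UE without processing capacity receives $1/4$ per slot of a one-function service. It has an uplink to a hub, which is wired to $k$ servers. The hub and the servers have CPUs, and all these capacities are 1. Only the $k$ servers have downlinks. Each downlink has capacity 1 with probability $1/k$, independently, and capacity 0 otherwise. The slack is $\Omega(1/k)$.

Some downlink is usable in each slot with probability at least $1/2$. A clairvoyant policy releases traffic so that it reaches that downlink just in time, and has backlog $O(1)$. A causal policy delivers at most $\sum_i\mathbb EQ_i(t)/k$ in expectation in slot $t$. It therefore needs average backlog at least $k/4$. ∎

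In the network of part (a), the bound (1) is of order $1/\delta$, while Theorem 2 gives $O(\log^2(1/\delta))$.

## VI. Conclusions

Under bounded i.i.d. dynamics with known slack, affine feedback learned from samples meets any cost budget above $h^\star$. Its delay is within $O(\log^2N)$ of the clairvoyant optimum, up to an additive capacity term. We have not determined whether the best factor is $\log N$, $\log^2N$ or in between, nor the best form of the additive term.

## Appendix A: Proof of Proposition 1

Fix a group. The vector $\Phi_j$ has dimension at most $4N^2$ and norm at most 5. Hence $\psi(\pi,\omega)=\min_{\mathcal C_j}\langle\pi,\Phi_j\rangle$ is bounded by 5 and is 5-Lipschitz in $\pi$. Apply Hoeffding's inequality on an $N^{-54}$-net of $\mathcal B$, of size $e^{O(N^2\log N)}$. Except with probability $e^{-\Omega(N^4)}$,

$$\mathbb E\,\psi(\pi,\omega)\le\hat{\mathbb E}\,\psi(\pi,\omega)+N^{-52}\le\langle\pi,\hat\Phi_j\rangle+N^{-52}\quad\text{for all }\pi\in\mathcal B.\tag{7}$$

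Projected gradient ascent with gradients of norm at most 10 satisfies [16]

$$\max_{\pi\in\mathcal B}\frac1K\sum_k\langle\pi-\pi_k,\Phi^{(k)}-\hat\Phi_j\rangle\le51K^{-1/2}.$$

Let $\bar\Phi^{(k)}$ be the conditional mean of $\Phi^{(k)}$ given the earlier samples. Then $\langle\pi_k,\bar\Phi^{(k)}\rangle=\mathbb E_\omega\psi(\pi_k,\omega)$. The extended rule has moment vector $\bar\Phi=K^{-1}\sum_k\bar\Phi^{(k)}$.

By Azuma's inequality, the averages of $\Phi^{(k)}-\bar\Phi^{(k)}$ and of $\langle\pi_k,\Phi^{(k)}-\bar\Phi^{(k)}\rangle$ have norm at most $N^{-52}$, except with probability $e^{-\Omega(N^2)}$. Together with (7), this gives

$$\max_{\pi\in\mathcal B}\langle\pi,\bar\Phi-\hat\Phi_j\rangle\le4N^{-52}.$$

So the first three blocks agree within $4N^{-52}$, and the last exceeds its sample value by at most $4N^{-52}I$. The group's covariance then exceeds its sample value by at most $20N^{-52}I$. Summing over at most $N$ groups completes the proof. ∎

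## Appendix B: Proof of Theorem 1

We use Kingman's bound [18]: a random walk whose i.i.d. steps have mean $-\mu<0$ and variance $v$ has expected supremum at most $v/(2\mu)$.

### 1) A stationary benchmark

Mix the cost-optimal policy with the policy of slack $\epsilon$, giving the latter weight $1/(2N)$. The resulting rule $x^s$ has cost at most $h^\star+\delta-1/(2N)$ and drift at most $-1/(2N^2)$. Applying (2) and Kingman's bound to the mixed policy gives

$$q^\star\le2N^3.\tag{8}$$

Take a clairvoyant policy with cost at most $h^\star+\delta$ and average backlog at most $q^\star+1$. Represent its *actual* flows by $x_j(t)\in\mathcal X_j$. Shift the process $(\omega,x,Q)$ by a uniform time in $[0,t]$, and let $t\to\infty$.

These laws are tight, because states and actions are bounded and the averaged mean backlog is bounded. A weak limit is a two-sided stationary process whose states have the original i.i.d. law. The queue recursion is a closed condition, so

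$$Q(t+1)=Q(t)+\sum_j\big(a_j+F_jx_j\big)(t),\qquad Q(t)\ge0.$$

Its mean cost is at most $h^\star+\delta$. By lower semicontinuity, $\sum_i\mathbb EQ_i\le q^\star+1$.

Define the rule $\bar x_j(\omega)=\mathbb E[x_j(0)\mid\omega_j(0)=\omega]$. By stationarity its drift is zero. Let $\Gamma$ be its covariance, and put

$$\nu_j(t)=m_j(\omega_j(t))-\mathbb Em_j,\qquad\tilde x_j(t)=x_j(t)-\bar x_j(\omega_j(t)),\qquad U(t)=\sum_j(F_j\tilde x_j)(t).$$

Then

$$Q(t+1)-Q(t)=\sum_j\nu_j(t)+U(t).\tag{9}$$

### 2) Test variables

Let $\gamma_{j,i}=\operatorname{ess\,sup}|\nu_{j,i}|$, so that $\sum_j\gamma_{j,i}\le2$. Put $\nu'_{j,i}=\nu_{j,i}/\sqrt{\gamma_{j,i}}$, with $0/0=0$. Then $|\nu_j'|^2\le\sum_i|\nu_{j,i}|\le4$.

Let $\alpha$ index the orthonormal eigenvectors $v_\alpha$ of the matrices $\operatorname{Cov}(\nu'_j)$ that have positive eigenvalues $\sigma_\alpha^2\le4$. There are at most $nJ$ of them. For $\alpha$ belonging to group $j$, set

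$$\ell_\alpha=\Big\lceil\frac{4L}{\sigma_\alpha^2}\Big\rceil,\qquad\varphi_\alpha(t)=\frac1{\sigma_\alpha\ell_\alpha}\sum_{r=0}^{\ell_\alpha-1}v_\alpha^\top\nu'_j(t+r),\qquad p_\alpha=\sigma_\alpha\operatorname{diag}(\gamma_j)^{1/2}v_\alpha.$$

Then $\sum_\alpha p_\alpha p_\alpha^\top=\Gamma$, and

$$\mathbb E\Big[\sum_j\nu_j(s)\,\varphi_\alpha(0)\Big]=\frac{p_\alpha}{\ell_\alpha}\,\mathbf 1\{0\le s<\ell_\alpha\}.\tag{10}$$

Consider a finite sum $\Theta=\sum_{\alpha,t}c_{\alpha,t}\varphi_\alpha(t)$ with $\sum c_{\alpha,t}^2\le1$. It equals $\sum_{\alpha,s}\bar c_{\alpha,s}\,v_\alpha^\top\nu_j'(s)/\sigma_\alpha$, where $\bar c_{\alpha,\cdot}$ is a moving average of $c_{\alpha,\cdot}$ of length $\ell_\alpha$.

Thus $\Theta$ is a sum of independent centered terms, one for each pair $(j,s)$. Their total variance is $\sum\bar c_{\alpha,s}^2\le1$. Since $\bar c_{\alpha,s}^2\le\ell_\alpha^{-1}\sum_tc_{\alpha,t}^2$, each term is at most

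$$2\Big(\sum_\alpha\bar c_{\alpha,s}^2/\sigma_\alpha^2\Big)^{1/2}\le L^{-1/2}$$

in absolute value.

The inequality $e^z\le1+z+z^2$ for $|z|\le1$ now gives $\mathbb Ee^{\sqrt L\Theta}\le e^L$. Hence $\mathbb E(\Theta-2\sqrt L)^+\le e^{-L}$. For any random variable $0\le X\le X_{\max}$, it follows that

$$\mathbb E[X\Theta]\le2\sqrt L\,\mathbb EX+X_{\max}e^{-L}.\tag{11}$$

The same holds if one of the independent terms is omitted from $\Theta$.

### 3) Response of the actions

Put $\chi_{\alpha,0}=\varphi_\alpha(0)$, and $\chi_{\alpha,\tau}=\varphi_\alpha(\tau)+\varphi_\alpha(-\tau)$ for $\tau\ge1$. This adds the benchmark's anticipation of a disturbance to its reaction. Let column $\alpha$ of $G_{j,\tau}(\omega)$ be

$$\mathbb E[\tilde x_j(0)\chi_{\alpha,\tau}\mid\omega_j(0)=\omega].$$

Since $A_j\tilde x_j=0$, we have $A_jG_{j,\tau}=0$.

A combination of the $\chi_{\alpha,\tau}$ with unit coefficient norm has the form $\sqrt2\,\Theta$. Given $\omega_j(0)$, the $(j,0)$ term of $\Theta$ is constant, so it is uncorrelated with $\tilde x_j(0)$. The remaining terms are centered and independent of $\omega_j(0)$. Apply (11) conditionally to them, with $X=x_{j,u}(0)$, and maximize over the coefficients. Almost surely,

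$$\Big(\sum_{\tau<T}|(G_{j,\tau})_u|^2\Big)^{1/2}\le3\sqrt L\,(\bar x_{j,u}+e^{-L}).\tag{12}$$

### 4) Response of the queues

Let $P_0$ have columns $p_\alpha$, and set $P_{\tau+1}=P_\tau+\sum_j\mathbb EF_jG_{j,\tau}$. By stationarity, column $\alpha$ of $P_\tau$ is $p_\alpha+\sum_{|s|<\tau}\mathbb E[U(s)\varphi_\alpha(0)]$. For $\tau\ge1$, (9) and (10) show that it equals

$$(1-\tau/\ell_\alpha)^+p_\alpha+\mathbb E\big[(Q(\tau)-Q(1-\tau))\varphi_\alpha(0)\big].\tag{13}$$

Fix a row $i$. The first terms in (13), including $\tau=0$, have squared sum at most

$$\sum_\alpha\ell_\alpha p_{\alpha,i}^2\le8L\sum_j\gamma_{j,i}\le16L.$$

In the second terms, replace $Q_i$ by $\min\{Q_i,e^L\}$. By stationarity and (11), the resulting array, indexed by $(\alpha,\tau)$, has norm at most $\sqrt2\,(2\sqrt L\,\mathbb EQ_i+1)$.

A queue changes by at most 1 per slot. The replacement therefore alters $Q_i(\tau)-Q_i(1-\tau)$ by at most $2T$, and only if $Q_i(0)>e^L-T$. Also $\mathbb E\varphi_\alpha(0)^2\le1$. By Cauchy–Schwarz, Markov's inequality and (8), the total squared error is at most

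$$TN^2\cdot4T^2\cdot\frac{3N^3}{e^L-T}\le1.$$

Consequently,

$$\Big(\sum_{\tau\le T}|(P_\tau)_i|^2\Big)^{1/2}\le7\sqrt L\,(\mathbb EQ_i+1).\tag{14}$$

### 5) Passing to the samples

Put $\theta=N^{-11}$ and $x'=(1-\theta-\theta^2)\bar x+\theta x^s+\theta^2x^\circ$. This rule has cost at most $h^\star+\delta-N^{-12}/3$ and drift at most $-N^{-13}/3$. Also $x'_u\ge(\bar x_u+e^{-L})/2$, so (12) gives (3c) for $x'$.

Let $x''$ mix the cost-optimal policy with the slack policy, giving the latter weight $2N^{-13}$. It has cost at most $h^\star+2N^{-13}$ and drift at most $-2N^{-14}$.

Consider the entries of $F_jG_{j,\tau}$, the costs and flows of $x'$ and $x''$, and the first two moments of $m_j$ under $\bar x$. These are polynomially many fixed functions, bounded by $N$. By Hoeffding's inequality, all their sample means are within $N^{-53}$ of their means, except with probability $e^{-\Omega(N^2)}$.

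On this event, $x''$ shows that $\hat h\le h^\star+3N^{-13}$. For the other direction, apply Proposition 1 to a rule attaining $\hat h$, with $G=0$. By Fact 2, the extension is a stationary policy with nonpositive true mean net flows. Its cost is at most $\hat h+N^{-50}$, so $h^\star\le\hat h+N^{-50}$. It follows that $x'$ satisfies (3a).

Pad all response matrices with zeros to $JK$ columns. We have $P_0P_0^\top=\Gamma$, and $\Xi(\bar x)\Xi(\bar x)^\top$ is within $N^{-50}$ of $\Gamma$ in operator norm. Positive semidefinite matrices satisfy $\|A^{1/2}-B^{1/2}\|\le\|A-B\|^{1/2}$ [19, Theorem X.1.1]. Polar decomposition therefore gives an orthogonal matrix $O$ with

$$\|P_0O-\Xi(\bar x)\|_F\le\sqrt n\,N^{-25}.$$

Moreover, $\|\Xi(x')-\Xi(\bar x)\|_F\le3\theta\sqrt N$. Hence $P_0O$ satisfies the first part of (3b) for $x'$.

Use the matrices $G_{j,\tau}O$, which have the same row norms as before, and run the recursion in (3b) from $P_0O$. At lag $\tau$ the result is within $\tau N^{-50}$ of $P_\tau O$ in Frobenius norm. By (14), constraint (3d) holds with $q_i=8\sqrt L(\mathbb EQ_i+1)$. These values sum to at most $16\sqrt L(q^\star+n)$. ∎

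## Appendix C: Proof of Theorem 2

The claims on causality, dropping and complexity follow from the description of the algorithm. In Steps 1–4 we consider one frame and condition on the previous one. We assume that the conclusions of Theorem 1 and Proposition 1 hold. From now on, $m,\Gamma,Y$ refer to the extended rule.

Put $z_i=M\sqrt{S_{ii}}$. By (3d), (4), Theorem 1 and (8),

$$\sum_iz_i\le97ML\,(q^\star+n)\le N^4.\tag{15}$$

Likewise, $|q|\le N^4$ and $\|S^{1/2}\|\le N^4$.

### 1) A matrix drift inequality

Let $\mathbf U=[P_1-P_0\ \cdots\ P_{T'}-P_{T'-1}]$. Then $\hat Y=\mathbf U\mathbf P^\top S^{-1/2}$, so $\hat Y\hat Y^\top\preceq\mathbf U\mathbf U^\top$. Telescoping gives

$$P_{T'}P_{T'}^\top-P_0P_0^\top=\mathbf U\mathbf P^\top+\mathbf P\mathbf U^\top+\mathbf U\mathbf U^\top.$$

The choice of $T'$ gives $\|P_{T'}\|_F^2\le|q|^2/T\le\beta$. Constraint (3b) gives $\hat\Gamma\preceq2P_0P_0^\top+2\beta I$. Hence

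$$\hat YS^{1/2}+S^{1/2}\hat Y^\top+\hat Y\hat Y^\top+\hat\Gamma/2\preceq2\beta I.$$

Since $\|\hat Y\|\le2N$, Proposition 1 yields

$$YS^{1/2}+S^{1/2}Y^\top+YY^\top+\Gamma/2\preceq3\beta I.\tag{16}$$

For $w\in\mathbb R^n$, let $w_e$ be its restriction to the queues that unit $e$ can feed or drain. Then $|f_u^\top w|\le\sqrt2\,c_e|w_e|$ for each mode $u$ of $e$. Using $|G_u|\le x_u$, Cauchy–Schwarz and the definition of $b$, we find for all states that

$$\sum_jw^\top F_j\Pi_jF_j^\top w\le4\sum_ec_e|w_e|^2\le4|w|^2.$$

Thus $\Omega=\sum_j\mathbb EF_j\Pi_jF_j^\top$ has norm at most 4, and (5) gives

$$|D_j^\top F_j^\top w|^2\le10\,w^\top F_j\Pi_jF_j^\top w.\tag{17}$$

The two parts of $\Pi_j$ contribute at most $\sqrt2\,x_u$ and $2\sqrt2\,x_u$ to the norm of row $u$ of $\Pi_jF_j^\top$. Hence

$$|(D_j)_u|\le6x_u,\qquad\|F_jD_j\|\le9.\tag{18}$$

Put $E=Y-\Omega S^{-1/2}=\sum_j\mathbb EF_jD_j$ and $\Psi=(1-\beta)(I+ES^{-1/2}/M)$. Since $S\succeq I$, we have $EE^\top\preceq2YY^\top+8\Omega$. For $M\ge8$, (16) gives

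$$\Psi S\Psi^\top\preceq(1-\beta)^2\Big[S+\frac{3\beta I-\Gamma/2-\Omega}{M}\Big]\preceq(1-\beta)S-\frac{(1-\beta)^2}{2M}(\Gamma+\Omega).$$

Write $|w|_S=|S^{1/2}w|$ and $w^{(k)}=(\Psi^\top)^kw$. Iterating this inequality gives

$$|w^{(k)}|\le(1-\beta)^{k/2}|w|_S,\qquad(1-\beta)^2\sum_{k\ge0}w^{(k)\top}(\Gamma+\Omega)w^{(k)}\le2M|w|_S^2.\tag{19}$$

### 2) Moments of the virtual queue

Let $t^*$ be the first time at which one of the following occurs:

- $|Z_i(t)|>z_i$ for some $i$;
- the expected number of clipped groups, given $Z(t)$, exceeds $N^{-60}$.

Let $\xi_j(t)$ be $\Delta_j(t)$ minus its mean given the past. For $t<t^*$ we have $|y(t)|\le N^4$. By (18), clipping changes the conditional mean of $\Delta(t)$ by at most $9N^{-56}$. Since $|m-\hat m|\le N^{-50}$, (6) becomes

$$Z(t+1)=\Psi Z(t)+(1-\beta)\Big(\sum_j\xi_j(t)+r(t)\Big),\qquad|r(t)|\le2N^{-50}.$$

Let $\tilde Z$ follow this recursion with $\xi_j(t)$ and $r(t)$ set to zero for $t\ge t^*$. It agrees with $Z$ up to and including time $t^*$. Put $\tilde y=S^{-1/2}\tilde Z/M$. Writing $\|\cdot\|_p$ for the $L^p$ norm, we claim that

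$$\|w^\top\tilde Z(t)\|_L\le\frac M{20}|w|_S\quad\text{for all }w\text{ and }t.\tag{20}$$

Equivalently, $\|v^\top\tilde y(t)\|_L\le|v|/20$ for all $v$.

We use the following form of the Rosenthal–Burkholder inequality [20, Theorem 4.1]. There is an absolute constant $C_R$ such that real martingale differences with $|d_k|\le a$ satisfy, for $p\ge2$,

$$\Big\|\sum_kd_k\Big\|_p\le C_R\Big(\sqrt p\,\Big\|\sum_k\mathbb E[d_k^2\mid\mathcal F_{k-1}]\Big\|_{p/2}^{1/2}+pa\Big).$$

The proof of (20) is by induction on $t$, starting from $\tilde Z=0$. Given the past slots, the vectors $\xi_j(s)$ are independent across $j$ and have norm at most 4. The conditional variance of $w^\top\xi_j(s)$ is at most

$$2\,w^\top\operatorname{Cov}(m_j)w+2\,\mathbb E_\omega\big(w^\top F_jD_j\tilde y(s)\big)^2+2\,\mathbb E_\omega\,w^\top F_j\Pi_jF_j^\top w.$$

The last term covers the sampling of modes, because feedback at most doubles each probability. For $s<t$, the middle term is controlled by Minkowski's inequality, the induction hypothesis and (17). After summing over $j$, the conditional variance has $L^{L/2}$ norm at most $3w^\top(\Gamma+\Omega)w$.

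Now expand

$$w^\top\tilde Z(t)=(1-\beta)\sum_kw^{(k)\top}\Big(\sum_j\xi_j+r\Big)(t-1-k).$$

By (19), the terms in $r$ total at most $4N^{-30}|w|_S$. The martingale terms have size at most $4|w|_S$. Their conditional variances have a sum with $L^{L/2}$ norm at most $6M|w|_S^2$. Therefore

$$\|w^\top\tilde Z(t)\|_L\le\big[C_R(\sqrt{6ML}+4L)+1\big]|w|_S.$$

This is at most $M|w|_S/20$ when $C_1$ is a large enough absolute constant, which proves (20).

### 3) Stopping is rare

By (20) and Markov's inequality, $\Pr(|\tilde Z_i(t)|>z_i)\le e^{-L}$. For each fixed state and coordinate, (18) and (20) give

$$\Pr\big(|(D_j\tilde y(t))_u|>x_u\big)\le0.3^L\le e^{-L}.$$

So the second stopping condition, evaluated at $\tilde Z(t)$, has probability at most $N^{60}N^{20}e^{-L}$. A union bound over the frame, including its endpoint, gives

$$\Pr(t^*\text{ occurs in the frame})\le N^{191}e^{-L}\le N^{-400}.\tag{21}$$

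### 4) Cost

By (3a), Theorem 1 and Proposition 1, the extended rule has cost $c\le h^\star+\delta-N^{-12}/5$. For $t<t^*$, the conditional mean cost of the slot is within $6N^{-56}$ of $c+g^\top\tilde y(t)$. Here $g=\sum_j\mathbb ED_j^\top h_j$, and $|g|\le6$ by (18).

The martingale terms have mean zero, so $|\mathbb E\,g^\top\tilde y(t)|\le N^{-29}$. By (20), (21) and Cauchy–Schwarz, the event $t^*\le t$ changes these expectations by at most $2N^{-200}$. The expected cost of the slot is thus at most $c+N^{-28}$.

Planning fails with probability at most $2e^{-N}$, and a slot costs at most 1. Hence every slot after the first frame has expected cost at most $h^\star+\delta$.

### 5) Delay

Call a frame *good* if its planning conclusions hold and $t^*$ does not occur in it. A frame after the first is bad with probability $p_0\le K^{-3}$. Equation (6) can be written as

$$\Delta(t)=\hat m+Z(t+1)-Z(t)+\frac\beta{1-\beta}Z(t+1).$$

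Combine this with (3a), (15) and Fact 2. Over any $k$ consecutive slots of a good frame, the true net flow of queue $i$ is at most

$$2z_i-kN^{-14}/2.$$

Over an entire good frame it is therefore at most $-3N^4$. Over any part of a bad frame it is at most $2K$.

Let $\iota_f$ indicate that frame $f$ is bad. Let $z_i^{(f)}$ be the frame's value of $z_i$ if it is good, and $K$ otherwise. If slot $t-1$ lies in frame $f\ge1$, splitting the sum in (2) into frames gives

$$W_i(t)\le2z_i^{(f)}+2z_i^{(f-1)}+\max_{0\le k\le f}\sum_{f'=f-k}^{f-1}(3K\iota_{f'}-1).\tag{22}$$

Indeed, when the sum starts before frame $f-1$, the decrease allotted to the complete frames also absorbs the at most $2N^4$ from an initial good partial frame.

For $f\ge1$, the indicator $\iota_f$ depends only on the states of frames $f-1$ and $f$ and on the random choices in frame $f$. So the even-indexed indicators are i.i.d., as are the odd-indexed ones. The steps $3K\iota_f-1$ have mean at most $-1/2$ and variance at most $9K^2p_0$.

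By Kingman's bound for the two subsequences, the maximum over sums that exclude frame 0 has mean at most $18K^2p_0\le1$. The positive part of the sum that includes frame 0 tends to zero in mean as $f\to\infty$, by dominated convergence. Now (15) and (22) give

$$\limsup_{t\to\infty}\sum_i\mathbb EW_i(t)\le4\big(97ML(q^\star+n)+nKp_0\big)+n.\tag{23}$$

By (2), the average backlog is at most $400C_1L^2(q^\star+n)$. Dividing by $\lambda$ and restoring the scale $b$ proves the theorem. ∎

## Appendix D: Proof of Corollary 1

Divide time into blocks of $\rho$ slots. Regard a block as one slot of a network with the same queues and $\rho$ independent copies of every group and unit. This network has parameters $\rho b$ and $\rho N$. Its minimum cost, cost gap and slack are all multiplied by $\rho$.

The stationary benchmark of Appendix B, observed every $\rho$ slots, satisfies the block recursion with the same mean backlog. The proofs of Theorems 1 and 2 therefore apply to the block network.

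Run one copy of the algorithm on the odd blocks and another on the even blocks. Between successive blocks of a copy there are $\rho$ slots, which suffice to flood its states and actions to all nodes. With a common tie-breaking rule, every node then computes the same plan and the same $Z$. Within a block, a node needs only its own current state.

Both copies meet the cost bound. The net flow over any interval is the sum of the two copies' net flows over intervals of complete blocks, plus at most $2\rho b$. Applying (23) to each copy and using (2) proves the delay bound. ∎
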